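# Adaptive Tube MPC: The Exact Update Rate Allowed by One-Step Lyapunov Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often the prediction model of an adaptive tube model predictive controller can change under the one-step Lyapunov compatibility condition of Dey and Bhasin. Suppose that bounded model-dependent gains make every model contract a common norm by a factor $\rho<1$. Over all state dimensions, the supremal update rate for which compatible quadratic terminal costs are guaranteed to exist is exactly
$$\min\{1,\ \ln\rho^2/\ln(1-\rho^2)\}.$$
A causal recursion attains every smaller rate. Unactuated examples with one uncertain parameter exclude every larger rate, even when future models are known. Compatibility of all updates is guaranteed if and only if $\rho<1/\sqrt2$. These sharp results concern the Lyapunov inequalities alone. A further unactuated example also satisfies the terminal set assumption of the original scheme. In it, for every deterministic choice of terminal costs, some plant and disturbance sequence make the backup mechanism keep a wrong model forever, although the data identify the plant exactly.

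*Key words:* Model predictive control, Adaptive control, Switched systems, Dwell time, Fundamental limitations.

## 1 Introduction

Model predictive control (MPC) usually certifies stability through a terminal cost that is a Lyapunov function for the prediction model. In adaptive MPC the model changes as data arrive, and the certificate has to survive each change. A standard solution is to use one gain and one quadratic Lyapunov function for the whole uncertainty set [12].

Dey and Bhasin [4] replace this requirement by a condition on consecutive models, which they also use for output feedback [5]. Each terminal cost must be a Lyapunov function for the current model and must be compatible with the previous terminal cost. An estimate that fails the test is discarded by a backup mechanism. The analysis in [4] does not say how many estimates pass the test. Other adaptive schemes bound the effect of a model change on the value function instead [8], and the limits below do not apply to them.

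The closest quantitative results concern switched systems. If $L$ matrices of size $n$ contract some norm by a factor $\rho$, a common quadratic Lyapunov function exists when $\rho<n^{-1/2}$ [2] or $\rho<L^{-1/2}$ [3]. The latter bound extends to constrained switching through the entropy of the switching language [11]. Quadratic functions that depend on the last $M$ modes [10] exist when $\rho<n^{-1/(2M+2)}$ [1]. These guarantees deteriorate with the dimension or with the variety of the switching signals, whereas an estimator ranges over a continuum of models. Dwell-time conditions [6, 7] restrict the frequency of changes instead.

In this work, we find the exact worst-case update rate that the compatibility condition permits when the models contract a common norm. The main contributions are threefold.

First, we give a causal rule for the terminal cost that sustains every rate below $\ln\rho^2/\ln(1-\rho^2)$, whatever the dimension and the number of models. For $\rho<1/\sqrt2$ it handles every sequence of models. No rule with a fixed finite memory does so in all dimensions.

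Second, we show that the threshold and the rate are both optimal. Four states suffice for the threshold. For the rate, we encode a Hadamard family in the run lengths of a two-model sequence, in a dimension that grows as the bound is approached. This also gives the exact dimension-free guarantee of the Geromel–Colaneri dwell-time test [6] for two modes. These examples are not required to satisfy the terminal set assumption of [4].

Third, we give an instance that does satisfy this assumption, with the estimator and backup of [4] running in closed loop. For every deterministic choice of terminal costs, the scheme can be locked at a wrong model after exact identification. Its tube then stays larger than necessary by an arbitrary factor.

All our counterexamples have $B=0$, so no choice of gains can affect them.

*Notations:* The Minkowski sum, Pontryagin difference and convex hull are denoted by $\oplus$, $\ominus$ and $\mathbf{co}$. The integers from $a$ to $b$ form $\mathbb I_a^b$, and $e_l$ is the $l$-th coordinate vector. For $G\succ0$, $\|x\|_G^2\triangleq x^\top Gx$. Matrix norms are induced norms, except for the Frobenius norm $\|\cdot\|_F$, whose inner product is $\langle\cdot,\cdot\rangle$.

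## 2 Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad x_t\in\mathbb X,\quad u_t\in\mathbb U,\quad d_t\in\mathbb D,\tag{1}$$
where $\mathbb X,\mathbb D\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are polytopes with the origin in their interiors. The unknown parameter $\psi=[A\ \ B]$ lies in a polytope $\Psi$.

At time $t$ the controller uses a model $\hat\psi_t=[\hat A_t\ \ \hat B_t]\in\Psi$, a gain $K_t$ and a terminal weight $P_t\succ0$. Let $F_t\triangleq\hat A_t+\hat B_tK_t$. Fix $Q,R\succ0$, and let $q$ be the smallest eigenvalue of $Q$. The compatibility condition [4, Criterion 4(a),(b)] reads
$$F_t^\top P_tF_t\preceq P_t-Q-K_t^\top RK_t\qquad(t\ge0),\tag{2a}$$
$$F_t^\top P_tF_t\preceq P_{t-1}-Q-K_{t-1}^\top RK_{t-1}\qquad(t\ge1).\tag{2b}$$

The criterion also asks for a terminal set $\mathbb X_{TS}$, with the origin in its interior, such that
$$\mathbb X_{TS}\subseteq\mathbb X,\qquad K_t\mathbb X_{TS}\subseteq\mathbb U,\qquad F_t\mathbb X_{TS}\oplus\mathbb W_t\subseteq\mathbb X_{TS}.\tag{3}$$
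Here $\mathbb W_t=(\Psi_{A_t}-\hat A_t)\mathbb X\oplus(\Psi_{B_t}-\hat B_t)\mathbb U\oplus\mathbb D$, where $\Psi_{A_t}$ and $\Psi_{B_t}$ are the projections of the current uncertainty set $\Psi_t$. The *terminal set assumption* [4, Assumption 1] is that (3) can be met with $\mathbb W_0$ for every model in $\Psi$. Condition (3) does not involve $P_t$, and we return to it in Section 4.4.

**Definition 1.** A sequence $\{\hat\psi_t\}_{t\ge0}$ is *admissible* if some $P_t\succ0$ and $K_t$ satisfy (2). A time $t\ge1$ is an *update* if $\hat\psi_t\ne\hat\psi_{t-1}$. Let $\nu(s,t)$ be the number of updates in $\mathbb I_{s+1}^t$. As in [7], the sequence has *rate* $\alpha$ if, for some $\nu_0\geq0$,
$$\nu(s,t)\le\nu_0+\alpha(t-s)\qquad\forall\, t\ge s\ge0.\tag{4}$$

**Definition 2.** For $\rho\in(0,1)$, the set $\Psi$ is *$\rho$-contractive* if there are a norm $\|\cdot\|$ on $\mathbb R^n$ and a bounded map $K(\cdot)$ such that $\|\hat A+\hat BK(\hat\psi)\|\le\rho$ for all $\hat\psi\in\Psi$.

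Every set that satisfies the terminal set assumption is $\rho$-contractive for some $\rho$. Indeed, (3) at $t=0$ gives $(A+BK_0)\mathbb X_{TS}\oplus\mathbb D\subseteq\mathbb X_{TS}$ for every $[A\ \ B]\in\Psi$. Let $\mathbb B$ be the closed convex hull of $\mathbb X_{TS}\oplus(-\mathbb X_{TS})$, and choose $\delta\in(0,1)$ with $\delta\mathbb B\subseteq\mathbb D\oplus(-\mathbb D)$. Then $(A+BK_0)\mathbb B\oplus\delta\mathbb B\subseteq\mathbb B$, and hence $(A+BK_0)\mathbb B\subseteq(1-\delta)\mathbb B$.

The *objective* is to determine $\alpha^*(\rho)$, the supremum of all $\alpha\in[0,1]$ such that every sequence of rate $\alpha$, in every $\rho$-contractive set of any dimension, is admissible. Define
$$\mu\triangleq\frac1{1-\rho^2},\qquad\bar\alpha(\rho)\triangleq\frac{\ln\rho^2}{\ln(1-\rho^2)}.$$
Then $\alpha<\bar\alpha(\rho)$ is equivalent to $\rho^2\mu^\alpha<1$.

## 3 Terminal costs with memory

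We propagate a multiple of $P_t^{-1}$ forward in time. An update requires one Lyapunov equation. Between updates the weight keeps changing, which restores the margin that the last update used.

> **Algorithm 1: Terminal cost recursion**
>
> **Input:** $K(\cdot)$ and a scalar $\gamma>0$. Set $\Sigma_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Set $K_t=K(\hat\psi_t)$ and $F_t=\hat A_t+\hat B_tK_t$.
> 2. If $t=0$ or $t$ is an update, solve $\Sigma_t=I+F_t(\Sigma_{t-1}+\Sigma_t)F_t^\top$.
> 3. Otherwise, set $\Sigma_t=I+F_t\Sigma_{t-1}F_t^\top$.
> 4. Return $P_t=\gamma\Sigma_t^{-1}$.

**Theorem 3.** *Suppose $\Psi$ is $\rho$-contractive and (4) holds with $0\le\alpha<\bar\alpha(\rho)$. Let $C\ge1$ satisfy $\|Y\|_2\le C\|Y\|$ for all $Y\in\mathbb R^{n\times n}$, and set*
$$\eta=\frac{C^2\mu^{\nu_0+1}}{1-\rho^2\mu^\alpha},\qquad\bar q=\sup_{\hat\psi\in\Psi}\|Q+K(\hat\psi)^\top RK(\hat\psi)\|_2,\qquad\gamma=\bar q\eta^2.$$
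*Then Algorithm 1 satisfies (2), and $\bar q\eta I\preceq P_t\preceq\bar q\eta^2I$ for all $t$.*

*Proof:* Since $\|F_t\|\le\rho$, Step 2 has the unique solution
$$\Sigma_t=\sum_{j\ge0}F_t^j\big(I+F_t\Sigma_{t-1}F_t^\top\big)(F_t^j)^\top.$$
Let $\chi_t=1$ when Step 2 is used and $\chi_t=0$ otherwise. As in [3, 11], we bound a sum over matrix products. By induction, $\Sigma_t$ is a countable sum of terms $\Pi\Pi^\top$ with $\sum\|\Pi\|^2\le b_t$, where $b_{-1}=0$ and $b_t=\mu^{\chi_t}(1+\rho^2b_{t-1})$. By (4),
$$b_t=\sum_{s=0}^t\rho^{2(t-s)}\mu^{\chi_s+\dots+\chi_t}\le\frac{\mu^{\nu_0+1}}{1-\rho^2\mu^\alpha}.$$
Hence $I\preceq\Sigma_t\preceq\eta I$.

Next, we claim that
$$I+F_t\Sigma_sF_t^\top\preceq\Sigma_t\qquad\text{for }s\in\{t-1,t\}.\tag{5}$$
This is immediate after Step 2. After Step 3 it holds with equality for $s=t-1$. In that case $F_t=F_{t-1}$, so (5) at the previous time gives $\Sigma_t\preceq\Sigma_{t-1}$. The case $s=t$ follows.

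By (5), $F_t\Sigma_sF_t^\top\preceq(1-1/\eta)\Sigma_t$. For $s\geq0$ this says $\|\Sigma_t^{-1/2}F_t\Sigma_s^{1/2}\|_2^2\le1-1/\eta$. Therefore
$$F_t^\top P_tF_t\preceq(1-1/\eta)P_s\preceq P_s-\bar qI,$$
which proves (2). ∎

**Remark 4.** Theorem 3 applies if updates are at least $\tau$ steps apart and $\rho^{2\tau}+\rho^2<1$. If (2a) is dropped, Step 3 can be used at all times, and the same proof gives (2b) for every sequence and every $\rho<1$. The limits below are therefore the price of imposing both inequalities.

## 4 Limits of the compatibility condition

### 4.1 Repeated factors and a Hadamard family

Condition (2) controls more than the product of the models that are actually used.

**Lemma 5.** *Suppose (2) holds. For $s<t$ and nonnegative integers $j_s,\dots,j_t$, the product*
$$\Pi=F_t^{1+j_t}\cdots F_{s+1}^{1+j_{s+1}}F_s^{j_s}$$
*satisfies $\Pi^\top P_t\Pi\preceq P_s$. Moreover, $P_t\succeq qI$ for all $t$.*

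*Proof:* By (2), $\|F_ix\|_{P_i}\le\|x\|_{P_i}$ and $\|F_ix\|_{P_i}\le\|x\|_{P_{i-1}}$. Apply the second inequality to the first copy of each of $F_{s+1},\dots,F_t$, and the first inequality to all other factors. The last claim follows from (2a). ∎

We also use a family that attains the gap $\sqrt n$ of [2]. Let $L$ be a power of two, and let $h_1,\dots,h_L\in\{\pm1\}^L$ be the columns of a Hadamard matrix, with signs chosen so that $e_l^\top h_l=1$. Define $H_l\triangleq h_le_l^\top$. Then $\|H_l\|_\infty=1$ and $H_l^2=H_l$.

**Lemma 6.** *Let $G,G'\succ0$ and $\beta>0$. If $\beta H_l^\top G'H_l\preceq G$ for all $l$, then $\beta L\operatorname{tr}G'\le\operatorname{tr}G$. In particular, $\max_l\|H_l\|_G\ge\sqrt L$.*

*Proof:* Evaluate the $l$-th inequality at $e_l$ and sum over $l$, using $\sum_lh_lh_l^\top=LI$. For the last claim, take $G'=G$ and $\beta^{-1}=\max_l\|H_l\|_G^2$. ∎

**Remark 7.** The unbounded memory of Algorithm 1 is needed for a dimension-free result. Let $\Psi$ have the vertices $[\rho I\ \ 0]$ and $[\rho H_l\ \ 0]$, so that $n=L$. Suppose that $P_t$ is a fixed function of the last $M$ models and that (2b) holds along every sequence. Let $G$ be the weight after $M$ copies of $\rho I$. Applying $\rho H_l$ and then $M$ further copies of $\rho I$ gives $\rho^{2M+2}H_l^\top GH_l\preceq G$. Lemma 6 then yields $\rho\le n^{-1/(2M+2)}$.

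### 4.2 The threshold for accepting every update

**Theorem 8.** *If $\rho<1/\sqrt2$, every sequence in a $\rho$-contractive set is admissible. If $1/\sqrt2\le\rho<1$, there is a $\rho$-contractive segment with $n=4$ and $B=0$ such that the sequence alternating between its endpoints is not admissible.*

*Proof:* The first claim is Theorem 3 with $\alpha=1$. For the second, take the endpoints
$$A_1=\rho\begin{bmatrix}0&0&1&-1\\1&1&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad A_2=\rho\begin{bmatrix}0&0&0&0\\0&0&0&0\\1&-1&0&0\\0&0&1&1\end{bmatrix}.\tag{6}$$
Both have induced 1-norm $\rho$. Put $v_1=e_1-e_2$, $w_1=e_1+e_2$, $v_2=e_3-e_4$ and $w_2=e_3+e_4$. For $\{\sigma,\sigma'\}=\{1,2\}$,
$$A_\sigma v_{\sigma'}=\rho(w_\sigma+v_\sigma),\qquad A_\sigma w_\sigma=\rho(w_\sigma-v_\sigma).$$
Suppose (2) holds along the alternating sequence. Let $V_t=\|v_\sigma\|_{P_t}^2$, where $A_\sigma$ is the model at time $t$. Evaluate (2b) at $v_{\sigma'}$ and (2a) at $w_\sigma$, and add. The parallelogram law gives
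$$2\rho^2\big(V_t+\|w_\sigma\|_{P_t}^2\big)\le V_{t-1}+\|w_\sigma\|_{P_t}^2-4q.$$
Since $2\rho^2\ge1$, we obtain $V_t\le V_{t-1}-4q$ for all $t\geq1$. This contradicts $V_t>0$. ∎

### 4.3 The exact update rate

By Lemma 5, the weights must also certify every sequence obtained by lengthening the runs of the actual one. There are $\binom{k+r}{k}$ ways to add at most $r$ steps to $k$ runs. We build two matrices for which these choices produce all members of a Hadamard family of nearly that size, whatever the actual run lengths are. The assignment uses random binning, as in coding for memories with defects [9].

**Lemma 9.** *Let $k,r\ge1$ be integers, $J=\{j\in(\mathbb I_0^r)^k:\sum_ij_i\le r\}$ and $V=|J|=\binom{k+r}{k}$. Let $L$ be a positive integer with $L\le V/(3k\ln(r+1))$. Then some map $f:\mathbb Z_{r+1}^k\to\mathbb I_1^L$ takes all $L$ values on every translate $a+J$.*

*Proof:* Choose the values of $f$ independently and uniformly. Each translate has $V$ distinct elements, and $L\le V\le(r+1)^k$. The probability that some translate misses some value is at most
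$$(r+1)^kL\,\mathrm e^{-V/L}\le(r+1)^{-k}<1.\qquad∎$$

**Theorem 10.** *Let $\rho\in(0,1)$ and $\alpha>\bar\alpha(\rho)$. In some dimension there is a $\rho$-contractive segment with endpoints $[A_1\ \ 0]$ and $[A_2\ \ 0]$ such that every admissible sequence of endpoints satisfies*
$$\limsup_{T\to\infty}\nu(0,T)/T<\alpha.$$
*The weights $P_t$ may be unbounded and may depend on the entire sequence.*

*Proof:* *Step 1: Parameters.* Let $r=\lceil k\rho^2\mu\rceil$. As $k\to\infty$, we have $r/k\to\rho^2\mu$ and $(k+r)/k\to\mu$. By Stirling's formula,
$$\tfrac1k\ln V\to\mu\ln\mu-\rho^2\mu\ln(\rho^2\mu)=\ln\mu-\rho^2\mu\ln\rho^2.$$
For large $k$, let $L$ be the largest power of two allowed by Lemma 9, and put $\Lambda=L\rho^{2r}$. Then $\frac1k\ln\Lambda\to\ln\mu$. Since $\alpha\ln\mu>\ln\rho^{-2}$, we can fix $k$ such that
$$\alpha\ln\Lambda>k\ln\rho^{-2}.\tag{7}$$
Let $f$ be the map from Lemma 9.

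*Step 2: The matrices.* Consider a finite automaton with states $\omega=(\sigma;a_1,\dots,a_i)$, where $\sigma\in\{1,2\}$, $i\in\mathbb I_1^k$ and $a_1,\dots,a_i\in\mathbb Z_{r+1}$. On reading a letter $\sigma'\in\{1,2\}$, it moves to a state $\omega'$ and emits a matrix $Y$, as follows.

| Case | Next state $\omega'$ | Matrix $Y$ |
|---|---|---|
| $\sigma'=\sigma$ | $(\sigma;a_1,\dots,a_{i-1},a_i+1)$ | $I$ |
| $\sigma'\ne\sigma$, $i<k$ | $(\sigma';a_1,\dots,a_i,0)$ | $I$ |
| $\sigma'\ne\sigma$, $i=k$ | $(\sigma';0)$ | $H_{f(a_1,\dots,a_k)}$ |

Let the plant state be $x=\sum_\omega e_\omega\otimes y_\omega$ with $y_\omega\in\mathbb R^L$. Define
$$A_{\sigma'}(e_\omega\otimes y)=\rho\,e_{\omega'}\otimes Yy,\qquad\|x\|=\sum_\omega\|y_\omega\|_\infty.$$
Every emitted matrix has $\|Y\|_\infty=1$. Hence $\|A_1\|,\|A_2\|\le\rho$, and the segment is $\rho$-contractive.

*Step 3: One block of $k$ updates.* Take an admissible sequence with $F_t=A_{\sigma_t}$. Let $t_1<t_2<\cdots$ be its updates, and set $t_0=0$. If there are finitely many updates, there is nothing to prove. Let $G_i$ be the $L\times L$ diagonal block of $P_{t_{ik}}$ indexed by the automaton state $(\sigma_{t_{ik}};0)$.

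For $j\in J$, form the product $\Pi_j$ of Lemma 5 from time $t_0$ to time $t_k$, with $j_i$ extra copies of $F_{t_{i-1}}$ for $i\in\mathbb I_1^k$ and no other extra factors. Start the automaton at $(\sigma_{t_0};0)$ and let it read these factors in the order in which they act. Just before the last factor, its counters equal $a+j$, where $a_i=t_i-t_{i-1}-1$ modulo $r+1$. Therefore
$$\Pi_j\big(e_{(\sigma_{t_0};0)}\otimes y\big)=\rho^{\,t_k-t_0+\sum_ij_i}\;e_{(\sigma_{t_k};0)}\otimes H_{f(a+j)}y.$$
As $j$ ranges over $J$, $f(a+j)$ takes every value, and $\sum_ij_i\le r$. Lemma 5 thus gives
$$\rho^{2(t_k-t_0+r)}H_l^\top G_1H_l\preceq G_0\qquad\forall\, l\in\mathbb I_1^L.$$
By Lemma 6, $\Lambda\rho^{2(t_k-t_0)}\operatorname{tr}G_1\le\operatorname{tr}G_0$.

*Step 4: Iteration.* The same argument applies to each later block. Since $G_i\succeq qI$, we obtain $\Lambda^i\rho^{2t_{ik}}q\le\|P_0\|_2$. For $i=\lfloor\nu(0,T)/k\rfloor$ we have $t_{ik}\le T$, so
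$$\lfloor\nu(0,T)/k\rfloor\ln\Lambda\le T\ln\rho^{-2}+\ln(\|P_0\|_2/q).$$
Divide by $T$ and use (7). ∎

**Corollary 11.** *For every $\rho\in(0,1)$,*
$$\alpha^*(\rho)=\min\left\{1,\ \frac{\ln\rho^2}{\ln(1-\rho^2)}\right\}.$$

*Proof:* Theorem 3 gives the lower bound. If $\bar\alpha(\rho)<\alpha\le1$, take the segment of Theorem 10 and change endpoint whenever $\lfloor\alpha t\rfloor$ increases. This sequence has rate $\alpha$ and $\nu(0,T)/T\to\alpha$, so it is not admissible. ∎

The same examples determine the dimension-free guarantee of the dwell-time test of [6].

**Corollary 12.** *Let $\rho\in(0,1)$, let $\tau\ge1$ be an integer, and consider the inequalities*
$$Y_\sigma\succ0,\qquad A_\sigma^\top Y_\sigma A_\sigma\prec Y_\sigma,\qquad(A_\sigma^\tau)^\top Y_{\sigma'}A_\sigma^\tau\prec Y_\sigma\tag{8}$$
*for $\{\sigma,\sigma'\}=\{1,2\}$. If $\rho^{2\tau}+\rho^2<1$, they are feasible for every pair with $\|A_1\|,\|A_2\|\le\rho$ in a common norm. If $\rho^{2\tau}+\rho^2>1$, they are infeasible for some such pair.*

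*Proof:* Consider the map $Y_\sigma\mapsto I+A_\sigma^\top Y_\sigma A_\sigma+(A_\sigma^\tau)^\top Y_{\sigma'}A_\sigma^\tau$ on pairs of symmetric matrices. It has Lipschitz constant at most $\rho^2+\rho^{2\tau}$ in the norm $\max_\sigma\max_{\|x\|\le1}|x^\top Y_\sigma x|$. In the first case, its iterates from zero converge to a solution of (8).

In the second case $1/\tau>\bar\alpha(\rho)$. Take $A_1,A_2$ from Theorem 10 with $\alpha=1/\tau$. Their transposes contract the dual norm by $\rho$. Suppose (8) holds for the transposes. Then $Z_\sigma=Y_\sigma^{-1}$ satisfies
$$A_\sigma^\top Z_\sigma A_\sigma\prec Z_\sigma,\qquad(A_\sigma^\tau)^\top Z_\sigma A_\sigma^\tau\prec Z_{\sigma'}.$$
Define $P_\sigma^{(0)}=\gamma Z_\sigma$ and $P_\sigma^{(i+1)}=Q+A_\sigma^\top P_\sigma^{(i)}A_\sigma$. For large $\gamma$ we have $P_\sigma^{(1)}\preceq P_\sigma^{(0)}$ and $P_\sigma^{(\tau)}\preceq P_{\sigma'}^{(0)}$. By induction, $P_\sigma^{(i+1)}\preceq P_\sigma^{(i)}$ for all $i$.

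Now change the model every $\tau$ steps. Along each run of $A_\sigma$, use zero gains and the weights $P_\sigma^{(\tau-1)},\dots,P_\sigma^{(0)}$. Then (2) holds, which contradicts Theorem 10. ∎

### 4.4 Closed-loop analysis of the backup mechanism

We now include the terminal set assumption and the estimator of [4]. Let $g_t=[x_t^\top\ u_t^\top]^\top$ and $\kappa\in(0,2)$. At time $t\ge1$, the scheme forms $\Psi_t=\{\xi\in\Psi_{t-1}:x_t-\xi g_{t-1}\in\mathbb D\}$. It then *proposes* the Frobenius projection onto $\Psi_t$ of
$$\bar\psi_t=\hat\psi_{t-1}+\kappa\frac{(x_t-\hat\psi_{t-1}g_{t-1})g_{t-1}^\top}{1+\|g_{t-1}\|_2^2}.$$
The proposal is accepted if (2) and (3) can be met and the constrained optimal control problem (COCP) is feasible. Otherwise the *backup* keeps $\hat\psi_{t-1}$, $P_{t-1}$ and $K_{t-1}$, and replaces $\Psi_t$ by $\mathbf{co}(\Psi_t\cup\{\hat\psi_{t-1}\})$.

The COCP uses a cross-section $\mathbb S_t$, which is a polytope with the origin in its interior and $F_t\mathbb S_t\oplus\mathbb W_t\subseteq\mathbb S_t$. It seeks sections $\mathbb T_0=\{x_t\}$ and $\mathbb T_1,\dots,\mathbb T_N\subseteq\mathbb X$, homothetic to $\mathbb S_t$, with $\mathbb T_N\subseteq\mathbb X_{TS}$. Under the model, an input in $\mathbb U$ must send each vertex of $\mathbb T_i$ into $\mathbb T_{i+1}\ominus\mathbb W_{i,t}$, for given sets $\mathbb W_{i,t}\subseteq\mathbb W_t$. These are the constraints [4, (24b)–(24f)]. We read [4, (12)] as the parameterization of the sections and do not impose the inclusion in reachable sets displayed there.

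The instance is as follows. Let $L=1024$, let $p\ge8(L+1)/\kappa$ be an integer, and put $\epsilon=1/(4p)$. For $x=(y,z,c)\in\mathbb R^L\times\mathbb R^L\times\mathbb R$, define
$$E_l=(1-4\epsilon)I+\epsilon H_l,\qquad A^{[l]}x=(E_ly,\ \epsilon c\,e_l,\ 0),\qquad l\in\mathbb I_1^L.\tag{9}$$
Let $\Psi$ have the vertices $\psi^{[l]}=[A^{[l]}\ \ 0]$. It is $\rho$-contractive in the $\infty$-norm with $\rho=1-3\epsilon$. For any $\bar x\ge8/\epsilon$, take
$$\mathbb X=[-\bar x,\bar x]^n,\quad\mathbb U=[-1,1],\quad\mathbb D=[-2,2]^n,\quad x_0=(0,0,1),\quad\hat\psi_0=\psi^{[1]}.$$
Nonzero gains would only tighten (2) and (3), so we take $K_t=0$. We use the maximal terminal set $\mathbb X$ and any cross-sections $\mathbb S_t\subseteq\frac34\mathbb X$.

**Theorem 13.** *This instance satisfies the terminal set assumption. Condition (3) holds and the COCP is feasible at all times, for every model in $\Psi$ and every horizon. Let the weights $P_t$ be chosen by any deterministic causal rule.*

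*(i) There are a plant $\psi\in\Psi$, disturbances in $\mathbb D$ and a time $t_*\le1+L\log_2(\|P_0\|_2/q)$ with the following property. At every $t>t_*$, the data reduce the uncertainty set to $\{\psi\}$, the proposal $\psi$ is rejected, and $\hat\psi_t\ne\psi$. The resulting cross-section contains a point of $\infty$-norm at least $\bar x/5$. With the true model, the cube of radius $2/(3\epsilon)$ would be a cross-section, however large $\bar x$ is.*

*(ii) Suppose instead that the rule may decline any proposal, and may reselect $P_t$ subject to (2) while it keeps the model. Then for every plant in $\Psi$ there are disturbances in $\mathbb D$ for which a change of model is proposed at every step, but*
$$\limsup_{T\to\infty}\nu(0,T)/T\le3L(1-\rho).$$

*Proof:* *Step 1: Feasibility.* Any two state matrices in $\Psi$ differ by at most $2\epsilon$ in the $\infty$-norm. Since $2\le\epsilon\bar x/4$, we have $\mathbb W_t\subseteq\frac94\epsilon\mathbb X$. Hence $\hat A(\theta\mathbb X)\oplus\mathbb W_t\subseteq\theta\mathbb X$ for every model and every $\theta\ge\frac34$. This proves (3) and the terminal set assumption, and it shows that cross-sections inside $\frac34\mathbb X$ exist.

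The cube of radius $2/(3\epsilon)\le\bar x/12$ contains $x_0$ and is invariant for (1). Thus zero inputs and $\mathbb T_i=\hat A_t^ix_t\oplus\mathbb S_t$, $i\ge1$, are feasible for the COCP. Consequently, the original scheme rejects a proposal exactly when (2) has no solution $P_t$.

*Step 2: A costly vertex always exists.* Let $G_t$ be the $y$-block of $P_t$, and write $G=G_{t-1}$. By Lemma 6, some $l$ has $\|H_l\|_G\ge32$. Since $H_l^2=H_l$, we have $E_l^p=(1-1/p)^pI+\beta H_l$, where
$$\beta=(1-3\epsilon)^p-(1-4\epsilon)^p\ge p\epsilon(1-1/p)^{p-1}\ge1/(4\mathrm e).$$
Therefore $\|E_l^p\|_G\ge8/\mathrm e-1/\mathrm e>2$. By (2a) at time $t-1$, the vertex $\psi^{[l]}$ differs from $\hat\psi_{t-1}$.

Suppose $\psi^{[l]}$ is accepted at time $t$, and put $G'=E_l^\top G_tE_l$. The $y$-subspace is invariant, so Lemma 5 gives $G'\preceq G$ and $(E_l^p)^\top G'E_l^p\preceq G$. Choose $y\ne0$ with $\|E_l^py\|_G\ge2\|y\|_G$. Then $\|E_l^py\|_{G'}^2\le\frac14\|E_l^py\|_G^2$. So all eigenvalues of $G^{-1}G'$ are at most $1$, and one is at most $\frac14$. Also,
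$$\det E_l=(1-4\epsilon)^{L-1}(1-3\epsilon)\ge1-4L\epsilon\ge\tfrac34.$$
It follows that
$$\det G_t\le\frac{\det G_{t-1}}{4(1-4L\epsilon)^2}\le\tfrac12\det G_{t-1}.\tag{10}$$

*Step 3: The estimator can be steered to this vertex.* Suppose that $\Psi_{t-1}=\Psi$, that $\hat\psi_{t-1}$ is a vertex $\psi^{[i]}$, and that $x_{t-1}=(0,z,1)$ with $\|z\|_2\le1$. This holds for $t=1$. Take $x_t=(0,e_l,1)$, with $l\ne i$ from Step 2.

Then $x_t-\xi g_{t-1}\in\mathbb D$ for all $\xi\in\Psi$. So every plant in $\Psi$ can produce this state, and $\Psi_t=\Psi$. Distinct vertices have squared Frobenius distance $2(L+1)\epsilon^2$, and $\|g_{t-1}\|_2^2\le3$. For $j\ne l$,
$$\begin{aligned}\langle\bar\psi_t-\psi^{[l]},\psi^{[j]}-\psi^{[l]}\rangle&\le2(L+1)\epsilon^2+\frac{\kappa\epsilon\,(e_l-\epsilon e_i)^\top(e_j-e_l)}{1+\|g_{t-1}\|_2^2}\\&\le2(L+1)\epsilon^2-\frac{\kappa\epsilon}4<0.\end{aligned}$$
Hence the proposal is $\psi^{[l]}$. The hypotheses of this step hold again at the next time, whether or not the proposal is accepted.

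*Step 4: Proof of (i).* Repeat Steps 2 and 3 until the first rejection, at time $t_*$. Since $\det G_t\ge q^L$, (10) gives the stated bound on $t_*$. Let $\psi^{[l]}$ be the rejected proposal, and take it as the true plant. This plant can produce the whole history, and the deterministic rule responds to that history in the same way.

For $t\ge t_*$, apply $d_t=(0,2e_l,1)$. Then $c_t=1$ and $z_{t+1}=(2+\epsilon)e_l$. A convex combination $\sum_j\theta_j\psi^{[j]}$ is consistent with this transition only if $2+\epsilon(1-\theta_l)\le2$, that is, only if $\theta_l=1$. Every later proposal is therefore $\psi^{[l]}$. The backup keeps $P_{t_*-1}$, so (2) remains the same infeasible system as at time $t_*$. By induction, every later proposal is rejected.

Let $\psi^{[i]}$ be the retained model. After each backup, $\mathbb W_t$ contains
$$w=(A^{[l]}-A^{[i]})(\bar xe_l,0,0)=(\epsilon\bar xh_l,0,0).$$
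The closed invariant set $\mathbb S_t$ contains the fixed point of the contraction $x\mapsto A^{[i]}x+w$. The $y$-component of this point solves $(4I-H_i)y=\bar xh_l$, so $\|y\|_\infty\ge\bar x/5$. With the true model and $\Psi_t=\{\psi\}$ we would have $\mathbb W_t=\mathbb D$, and the cube from Step 1 would be a cross-section.

*Step 5: Proof of (ii).* Repeat Steps 2 and 3 forever. When the model is kept, (2b) gives $\det G_t\le(1-4L\epsilon)^{-2}\det G_{t-1}$. Together with (10), this yields
$$\nu(0,T)\ln4\le-2T\ln(1-4L\epsilon)+L\ln(\|P_0\|_2/q).$$
Since $-\ln(1-s)\le\frac43s$ on $[0,\frac14]$, we obtain $\limsup\nu(0,T)/T\le8L\epsilon<3L(1-\rho)$. ∎

**Remark 14.** Algorithm 1 removes the lock in (i). Accept a proposal whenever $\tau$ steps have passed since the last update, where $\rho^{2\tau}+\rho^2<1$. By Theorem 3 and Step 1, all conditions hold, and the true model is adopted within $\tau$ steps of its identification.

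## 5 Numerical Example

Run Algorithm 1 on the alternating sequence for (6). The matrices $\Sigma_t$ are diagonal, and their traces $\zeta_t$ satisfy
$$(1-\rho^2)\zeta_t=4+\rho^2\zeta_{t-1}.$$
For $\rho=0.7$ the trace converges to $200$. For $\rho=1/\sqrt2$ it grows by $8$ at every step. The recursion thus becomes unbounded exactly where Theorem 8 excludes every choice of weights.

For the set in Remark 7 with $n=1024$ and $\rho=0.7$, no common quadratic Lyapunov function exists. A rule based on a fixed window needs at least nine models in that window. Algorithm 1 satisfies (2) along every sequence while propagating a single matrix.

The table lists $\alpha^*(\rho)$ and the smallest spacing $\tau$ with $\rho^{2\tau}+\rho^2<1$. By Theorem 10, no smaller spacing works for all $\rho$-contractive sets.

| $\rho$ | 0.7 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\alpha^*(\rho)$ | 1 | 0.437 | 0.127 | 0.00513 |
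| $\tau$ | 1 | 3 | 8 | 195 |

## 6 Conclusion

For models that contract a common norm by $\rho$, one-step Lyapunov compatibility has the exact worst-case update rate $\min\{1,\ln\rho^2/\ln(1-\rho^2)\}$ over all dimensions. A causal recursion attains every smaller rate, and knowledge of future models does not raise the limit. Keeping the terminal weight fixed after a rejection can stop the adaptation of the model permanently, even under the terminal set assumption.

The exact rate in a fixed dimension remains open. So does the exact rate under the terminal set assumption, where the bounds of Theorems 3 and 13(ii) differ by a factor of order $\ln(1/(1-\rho))$ as $\rho\to1$.

## References

[1] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. *SIAM Journal on Control and Optimization*, 52(1):687–717, 2014.

[2] T. Ando and M.-H. Shih. Simultaneous contractibility. *SIAM Journal on Matrix Analysis and Applications*, 19(2):487–498, 1998.

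[3] V. D. Blondel, Y. Nesterov, and J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra and its Applications*, 394:91–107, 2005.

[4] A. Dey and S. Bhasin. Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

[5] A. Dey and S. Bhasin. Output feedback MPC with adaptive tubes. arXiv:2605.23661, 2026.

[6] J. C. Geromel and P. Colaneri. Stability and stabilization of discrete time switched systems. *International Journal of Control*, 79(7):719–728, 2006.

[7] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In *Proceedings of the 38th IEEE Conference on Decision and Control*, pages 2655–2660, 1999.

[8] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[9] A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 10(2):52–60, 1974.

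[10] J.-W. Lee and G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica*, 42(2):205–218, 2006.

[11] B. Legat, P. A. Parrilo, and R. M. Jungers. An entropy-based bound for the computational complexity of a switched system. arXiv:1907.00655, 2019.

[12] M. Lorenzen, M. Cannon, and F. Allgöwer. Robust MPC with recursive model update. *Automatica*, 103:461–471, 2019.
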